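# A Short Convergence Proof for Federated Learning under Arbitrary Communication Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In local SGD with asynchronous communication, clients holding different data take stochastic gradient steps and contact a server at times of their own choosing, at most $\Delta$ rounds apart. Avdyukhin and Kasiviswanathan (2021) proved that this method attains the rates of synchronous local SGD, using one argument for strongly convex objectives and another for nonconvex ones. We show that both theorems follow from a single weighted bound on the gradients at the server's iterates. That bound is proved by one telescoping sum and needs no external lemma. The algorithm, step sizes and output are unchanged, and two of the three terms in the strongly convex rate improve by a factor of the condition number.

## 1. Introduction

In federated learning, $N$ clients cooperate through a server to solve

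$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f^{(i)}(x),\tag{1}$$

where only client $i$ can sample gradients of $f^{(i)}$. A convergence proof has to cope with three features of this setting.

(i) Messages are expensive, so clients take many steps between them.

(ii) The functions $f^{(i)}$ differ, so these steps pull the clients apart.

(iii) Clients decide when to report, so there may be no round in which they all hold the same model.

Avdyukhin and Kasiviswanathan (2021), henceforth AK, handle all three. We give a shorter proof of their main result, which consists of their Theorems 2.2 and 2.4.

### 1.1. Model and Results

We work in AK's model. Every client takes one step per round and reports at least once in every $\Delta$ rounds. The objectives are $L$-smooth, and $\lambda$ denotes the strong convexity parameter.

**Table 1:** The two proofs and their conclusions.

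| | AK | This paper |
|---|---|---|
| Potentials analyzed | Squared distance and function value | Function value |
| Transfers from virtual to server iterates | Two | One |
| Imported lemmas | Stich et al. (2018, Lemma 3.3); Rakhlin et al. (2011, Lemma 2) | None |
| Strongly convex rate | Three terms | The same terms, two of them smaller by $L/\lambda$ |
| Nonconvex step size | $\gamma\le 1/(18L)$, or $1/(4L)$ in their appendix | $\gamma\le 1/L$ |

The two theorems look different. One uses constant steps and a uniform average, while the other uses steps of order $1/t$ and weights of order $t^2$. In both, however, $1/\gamma_t$ is affine in $t$, and the weight of round $t$ is at most a fixed multiple of $\gamma_t^{-2}$. Moreover, under strong convexity the squared gradient norm bounds the suboptimality. It is therefore enough to estimate

$$\sum_{t=0}^T\gamma_t^{-2}\,\mathbb E\|\nabla f(x_t)\|^2,$$

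where $x_t$ is the server's model. Proposition 2.2 bounds this sum by three terms, which become the three terms of each theorem on substitution.

### 1.2. Related Work

The tools we use are known. Our contribution is the reduction of both theorems to one estimate, together with a short proof of that estimate.

**Virtual Sequences.** Following an auxiliary sequence that receives every update at once is the perturbed iterate method of Mania et al. (2017). Stich (2018) applied it to local SGD, and we use the same sequence as AK. Our distance bound is a pathwise version of the bounds of Stich and of AK.

**General Frameworks.** Stich and Karimireddy (2019) and Nadiradze et al. (2020) cover many kinds of delay, with separate arguments for convex and nonconvex objectives. Tyurin and Sivtsov (2025) give a compact nonconvex analysis that compares, as we do, the sets of gradients contained in two iterates. All three assume a common data distribution.

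**Gradient Domination and Weights.** The inequality $\|\nabla f\|^2\ge2\lambda(f-f^\star)$ goes back to Polyak (1963). Karimi et al. (2016) use it for SGD, and Haddadpour and Mahdavi (2019) use it for local SGD with periodic averaging. Telescoping with polynomial weights appears in Lacoste-Julien et al. (2012). Our comparison of consecutive cubes is the one underlying Lemma 3.3 of Stich et al. (2018).

The closest arguments are those of Yu et al. (2019, Theorem 1) for synchronous nonconvex local SGD and of Ajalloeian and Stich (2020, Lemma 2 and Theorem 6) for biased SGD with constant steps. Our descent inequality (6) is theirs, and for constant steps our summation is essentially that of Yu et al.

Neither paper states AK's theorems. To obtain them along those lines, one would sum the descent inequality for the nonconvex case, solve a separate recurrence with decreasing steps for the strongly convex case, and then transfer each conclusion to the server's iterates. This is the shortest route we know from existing work. We instead make the transfer once, before summing, which removes both the separate recurrence and the second transfer.

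**Preliminaries.** We write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$, and set $f^\star=\inf f$ and $f_{\max}=f(x_0)-f^\star$. Throughout, $T$ and $\Delta$ are positive integers and $O(\cdot)$ hides only absolute constants. Appendix A recalls smoothness and strong convexity.

## 2. The Algorithm

The server holds $x_t$ and client $i$ holds $x_t^{(i)}$. All start at a fixed point $x_0$.

> **Algorithm 1** (AsyncCommSGD, due to AK). In round $t=0,1,\dots$:
>
> 1. Each client $i$ draws a stochastic gradient $\mathbf G_t^{(i)}$ of $f^{(i)}$ at $x_t^{(i)}$ and adds the *step* $-\gamma_t\mathbf G_t^{(i)}$ to its model.
> 2. Each client in a set $\mathcal C_{t+1}$ sends the sum of its steps not yet reported. The server adds $1/N$ times each message to $x_t$, obtaining $x_{t+1}$.
> 3. The clients in $\mathcal C_{t+1}$ replace their models by $x_{t+1}$.

Let $\rho^{(i)}(t)$ be the largest $s\le t$ with $i\in\mathcal C_s$, or $0$ if there is none. By time $t$ the server has received each step of client $i$ from the rounds before $\rho^{(i)}(t)$ exactly once, and no later step. Hence

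$$x_t=x_0-\operatorname{avg}_j\sum_{\tau=0}^{\rho^{(j)}(t)-1}\gamma_\tau\mathbf G_\tau^{(j)},\qquad x_t^{(i)}=x_{\rho^{(i)}(t)}-\sum_{\tau=\rho^{(i)}(t)}^{t-1}\gamma_\tau\mathbf G_\tau^{(i)}.\tag{2}$$

For the analysis we also run round $T$, which does not affect $x_0,\dots,x_T$.

### 2.1. Convergence Analysis

We state two propositions, proved in Appendix B, and deduce both theorems from them. The following assumptions hold for every client $i$ and every $0\le t\le T$.

i. **Smoothness:** $f^{(i)}$ is $L$-smooth, and $f^\star>-\infty$.

ii. **Noise:** Given the history before round $t$, the vectors $\mathbf G_t^{(1)},\dots,\mathbf G_t^{(N)}$ are independent, and $\mathbf G_t^{(i)}$ has mean $\nabla f^{(i)}(x_t^{(i)})$ and variance at most $\sigma^2$.

iii. **Second moment:** $\mathbb E\|\mathbf G_t^{(i)}\|^2\le\mathbf G_{\max}^2$.

iv. **Communication gap:** $t-\rho^{(i)}(t)\le\Delta$.

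These are the assumptions AK use, except that they impose (iii) at every point of $\mathbb R^d$. No strongly convex function on $\mathbb R^d$ has bounded gradients (see Nguyen et al., 2018), so we require (iii) only at the iterates. The sets $\mathcal C_t$ may depend on the gradients drawn so far.

**Definition 1 (Virtual sequence).** Let $z_0=x_0$ and $z_{t+1}=z_t-\gamma_t\operatorname{avg}_i\mathbf G_t^{(i)}$.

The real models differ from $z_t$ only through recent steps. We measure these by the average distance a client has stepped in the last $2\Delta$ rounds:

$$\ell_t=\operatorname{avg}_i\sum_{\tau=\max(0,\,t-2\Delta)}^{t-1}\gamma_\tau\|\mathbf G_\tau^{(i)}\|.$$

**Proposition 2.1 (Distance Bound).** *On every run, $\|x_t-z_t\|\le\ell_t$ and $\operatorname{avg}_i\|x_t^{(i)}-z_t\|\le2\ell_t$.*

Now let $\lambda\ge0$ be any number such that

$$\|\nabla f(x)\|^2\ge2\lambda\,(f(x)-f^\star)\quad\text{for all }x.\tag{3}$$

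Every $f$ satisfies (3) with $\lambda=0$. A strongly convex $f$ satisfies it with its strong convexity parameter (Appendix A).

**Proposition 2.2 (Weighted Gradient Bound).** *Assume (3). Let $\gamma_t=1/b_t$, where $b_t=K+\lambda(t+\Delta)/8$ and $K\ge L$. Then*

$$\sum_{t=0}^Tb_t^2\,\mathbb E\|\nabla f(x_t)\|^2\le8b_0^3f_{\max}+(T+1)\left(\frac{4b_TL\sigma^2}{N}+648L^2\mathbf G_{\max}^2\Delta^2\right).\tag{4}$$

**Analysis for Strongly Convex Functions.** AK's decreasing step sizes are exactly the case $K=L$.

**Theorem 2.3.** *Let $f$ be $\lambda$-strongly convex with $\lambda>0$, and let $\gamma_t=\frac{8}{\lambda(t+\Delta+8L/\lambda)}$. Put $w_t=(\Delta+t)^2$, $S_T=\sum_{t=0}^Tw_t$ and $\hat x_T=\frac1{S_T}\sum_{t=0}^Tw_tx_t$. Then*

$$\mathbb Ef(\hat x_T)-f^\star=O\!\left(\frac{\mathbf G_{\max}^2(\Delta+L/\lambda)^3}{\lambda S_T}+\frac{LT(T+\Delta+L/\lambda)}{\lambda^2S_T}\frac{\sigma^2}{N}+\frac{L^2\mathbf G_{\max}^2\Delta^2T}{\lambda^3S_T}\right).$$

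*Proof.* Take $K=L$. By convexity, (3) and $w_t\le(8b_t/\lambda)^2$,

$$\mathbb Ef(\hat x_T)-f^\star\le\frac1{S_T}\sum_{t=0}^Tw_t\frac{\mathbb E\|\nabla f(x_t)\|^2}{2\lambda}\le\frac{32}{\lambda^3S_T}\sum_{t=0}^Tb_t^2\,\mathbb E\|\nabla f(x_t)\|^2.$$

Since $\nabla f(x_0)=\mathbb E\operatorname{avg}_i\mathbf G_0^{(i)}$, inequality (3) also gives $f_{\max}\le\mathbf G_{\max}^2/(2\lambda)$. Now apply (4) with $b_t=\frac\lambda8(t+\Delta+8L/\lambda)$. □

Multiplying the first and third terms by $L/\lambda\ge1$ gives AK's Theorem 2.2. Since $S_T\ge T^3/3$, we also recover their range of $\Delta$.

**Corollary 2.4.** *If in addition $L/\lambda\le\Delta\le\sqrt{T/N}$, then*

$$\mathbb Ef(\hat x_T)-f^\star=O\!\left(\frac{L\sigma^2}{\lambda^2NT}+\frac{L^2\mathbf G_{\max}^2}{\lambda^3NT}\right).$$

**Analysis for Nonconvex Functions.** Constant step sizes are the case $\lambda=0$, which gives AK's Theorem 2.4.

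**Theorem 2.5.** *If $\gamma_t=\gamma\in(0,1/L]$ for all $t$, then*

$$\frac1T\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{8f_{\max}}{\gamma T}+\frac{8\gamma L\sigma^2}{N}+1296\,\gamma^2L^2\mathbf G_{\max}^2\Delta^2.$$

*Proof.* Take $\lambda=0$ and $K=1/\gamma$ in (4), multiply by $\gamma^2/T$, and use $T+1\le2T$. □

**Corollary 2.6.** *If $T\ge N^3$, $\Delta\le T^{1/4}/N^{3/4}$ and $\gamma=\sqrt N/(L\sqrt T)$, then*

$$\frac1T\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|^2=O\!\left(\frac{Lf_{\max}+\sigma^2+\mathbf G_{\max}^2}{\sqrt{NT}}\right).$$

## 3. Concluding Remarks

The communication pattern enters the proof only through Proposition 2.1. Strong convexity enters only through (3) and one use of Jensen's inequality.

Appendix C records two by-products, neither of which is needed above. First, the strongly convex rate also holds for the last iterate $x_T$, which is the form in which AK print their Corollary 2.3. Second, assumption (iii) can be replaced by a bound on $\|\nabla f^{(i)}-\nabla f\|$, as AK suggest in their conclusion, provided the steps are at most $1/(100L\Delta)$.

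# Appendix

## A. Missing Preliminaries

A differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz. This property passes to averages and implies

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{5}$$

The function $f$ is *$\lambda$-strongly convex* if for all $x,y$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2.$$

Comparing this with (5) gives $\lambda\le L$. Minimizing both sides over $y$ gives $f^\star\ge f(x)-\|\nabla f(x)\|^2/(2\lambda)$, which is (3).

## B. Missing Details from Section 2.1

**Proof of Proposition 2.1.** Let $\max(0,t-\Delta)\le s\le t$. Then $\rho^{(j)}(s)\ge t-2\Delta$ for every $j$, so (2) gives

$$\|x_s-z_t\|=\Big\|\operatorname{avg}_j\sum_{\tau=\rho^{(j)}(s)}^{t-1}\gamma_\tau\mathbf G_\tau^{(j)}\Big\|\le\ell_t.$$

The choice $s=t$ proves the first claim. For the second, choose $s=\rho^{(i)}(t)$ and add the bound $\operatorname{avg}_i\|x_t^{(i)}-x_{\rho^{(i)}(t)}\|\le\ell_t$, which is also immediate from (2). □

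**Proof of Proposition 2.2.** Write

$$F_t=\mathbb Ef(z_t)-f^\star\ge0,\qquad g_t=\nabla f(z_t),\qquad h_t=\operatorname{avg}_i\nabla f^{(i)}(x_t^{(i)}).$$

By smoothness and Proposition 2.1, $\|h_t-g_t\|\le2L\ell_t$ and $\|\nabla f(x_t)-g_t\|\le L\ell_t$.

Given the history, $\operatorname{avg}_i\mathbf G_t^{(i)}$ has mean $h_t$ and variance at most $\sigma^2/N$. So (5) and $L\gamma_t\le1$ give

$$\begin{aligned}
2b_t(F_{t+1}-F_t)&\le\mathbb E\big[-2\langle g_t,h_t\rangle+\|h_t\|^2\big]+\frac{L\sigma^2}{b_tN}\\
&\le-\mathbb E\|g_t\|^2+4L^2\,\mathbb E\ell_t^2+\frac{L\sigma^2}{b_tN},
\end{aligned}\tag{6}$$

because the bracket equals $\|h_t-g_t\|^2-\|g_t\|^2$. We pass to the server's model, then apply (3) at $z_t$, then (6):

$$\begin{aligned}
\mathbb E\|\nabla f(x_t)\|^2&\le2\,\mathbb E\|g_t\|^2+2L^2\,\mathbb E\ell_t^2\\
&\le4\,\mathbb E\|g_t\|^2-4\lambda F_t+2L^2\,\mathbb E\ell_t^2\\
&\le8\big(b_t-\tfrac\lambda2\big)F_t-8b_tF_{t+1}+\frac{4L\sigma^2}{b_tN}+18L^2\,\mathbb E\ell_t^2.
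\end{aligned}\tag{7}$$

Multiply by $b_t^2$ and sum over $0\le t\le T$. For $t\ge1$, Bernoulli's inequality gives

$$b_t^2\big(b_t-\tfrac\lambda2\big)\le\big(b_t-\tfrac\lambda8\big)^3=b_{t-1}^3,$$

so the terms containing $F$ telescope to at most $8b_0^3f_{\max}$. Each noise term is at most $4b_TL\sigma^2/N$.

Finally, $\ell_t$ involves at most $2\Delta$ rounds $\tau$, each with $b_t\le b_\tau+2\lambda\Delta/8\le3b_\tau$. By (iii) and the triangle inequality for the mean-square norm,

$$b_t^2\,\mathbb E\ell_t^2\le(2\Delta\cdot3\,\mathbf G_{\max})^2=36\,\mathbf G_{\max}^2\Delta^2.\tag{8}$$

Since $18\cdot36=648$, this proves (4). □

## C. Missing Details from Section 3

**Proposition C.1 (Last iterate).** *Theorem 2.3 remains true with $x_T$ in place of $\hat x_T$ and $T^3$ in place of $S_T$. In particular, Corollary 2.4 holds for $x_T$.*

*Proof.* Let $B$ be the right side of (4). Summing $b_t^2$ times (7) over $t<T$ and keeping the final term gives $8b_{T-1}^3F_T\le B$.

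Minimizing (5) over $y$ gives $\|g_T\|^2\le2L(f(z_T)-f^\star)$. Using (5) again, with $\|g_T\|\ell_T\le\|g_T\|^2/(2L)+L\ell_T^2/2$, we get

$$\mathbb Ef(x_T)-f^\star\le2F_T+L\,\mathbb E\ell_T^2.$$

By (8), $b_T\ge b_{T-1}\ge\lambda T/8$ and $\lambda\le L$, this is $O(B/(\lambda T)^3)$. Substitute for $B$ as in the proof of Theorem 2.3. □

The next proof absorbs the drift into the left side of (4). This device is standard; see Stich and Karimireddy (2019) and Koloskova et al. (2020).

**Proposition C.2 (No second moment bound).** *Replace (iii) by $\|\nabla f^{(i)}(x)-\nabla f(x)\|\le\kappa$ for all $i$ and $x$. If $K\ge100L\Delta$, then Proposition 2.2 holds with $2\sigma^2+6\kappa^2$ in place of $\mathbf G_{\max}^2$ and with the right side doubled.*

*Proof.* Let $R$ be the left side of (4), and let $M=\sum_{t=0}^T\operatorname{avg}_i\mathbb E\|\mathbf G_t^{(i)}\|^2$. Both are finite, by induction on $t$ using (i) and (ii).

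Let $\ell_t^{(i)}$ be client $i$'s sum in the definition of $\ell_t$. Each such sum has at most $2\Delta$ terms, and each round occurs for at most $2\Delta$ values of $t$. Cauchy–Schwarz and $b_t\le3b_\tau$ therefore give

$$\sum_{t=0}^Tb_t^2\,\mathbb E\ell_t^2\le\sum_{t=0}^Tb_t^2\operatorname{avg}_i\mathbb E\big(\ell_t^{(i)}\big)^2\le36\Delta^2M.$$

Using this in place of (8) proves (4) with $M$ in place of $(T+1)\mathbf G_{\max}^2$.

The proof of Proposition 2.1 shows $\|x_t^{(i)}-x_t\|\le2\ell_t+\ell_t^{(i)}$, so

$$\|\nabla f^{(i)}(x_t^{(i)})\|\le\kappa+\|\nabla f(x_t)\|+L\big(2\ell_t+\ell_t^{(i)}\big).$$

Square this, average over $i$, take expectations and sum over $t$. Since $\operatorname{avg}_i(2\ell_t+\ell_t^{(i)})^2\le9\operatorname{avg}_i(\ell_t^{(i)})^2$ and $b_t\ge K$, assumption (ii) yields

$$M\le(T+1)(\sigma^2+3\kappa^2)+\frac{3R}{K^2}+\frac{972L^2\Delta^2}{K^2}M.$$

The last coefficient is below $1/2$, so $M\le(T+1)(2\sigma^2+6\kappa^2)+6R/K^2$. Insert this into the modified (4). The coefficient of $R$ on the right is $3888L^2\Delta^2/K^2<1/2$, and moving that term to the left completes the proof. □
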